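\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\X{\mathbb{X}} \def\A{\mathbb{A}} \def\K{\mathbb{K}}
\def\Y{\mathbb{Y}} \def\Z{\mathbb{Z}} \def\LL{\mathbb{L}}
\def\E{\mathbb{E}} \def\G{\mathcal{G}} \def\U{\mathcal{U}}
\def\B{\mathcal{B}} \def\I{\mathbf{I}} \def\ee{\varepsilon}
\def\uw{\underline{w}} \def\ow{\overline{w}} \def\uu{\underline{u}}
\def\uB{\underline{\rm B}}
\newcommand{\ass}[1]{\medskip\noindent\textbf{Assumption #1.}}

\begin{document}

\title[Average-Cost MDPs with Solvable One-Step Problems]
{Average-Cost MDPs with Solvable One-Step Problems: Conditions for Optimality
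Inequalities and Equations without Continuity or Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns average-cost Markov decision processes (MDPs) on Borel spaces
whose costs are bounded below, whose optimal average cost is finite at some state,
and whose discounted relative value functions have a finite lower limit. It replaces
the usual continuity and compactness assumptions with solvability of one-step
problems in an invariant class of terminal costs, together with a truncation or an
integrability condition. These hypotheses cover both weakly and setwise continuous
models, and they yield the strong form of the optimality inequality and a
deterministic optimal policy. As a requirement imposed on each state separately,
solvability with truncation is also necessary. The optimality equation is derived
under uniform integrability and a weak form of lower semi-equicontinuity of the
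relative value functions, which are not assumed to converge.
\end{abstract}

\maketitle

\section{Introduction}

This paper determines which properties of one-step costs and transition
probabilities make the vanishing discount method work for Markov decision processes
(MDPs) with average costs per unit time. No such properties are needed when there
are finitely many states and actions, since a deterministic optimal policy then
always exists \cite{Bl}. Infinite models may have no optimal policies \cite{DY}.
Existence theorems for them usually combine a bound on the discounted relative value
functions with continuity and compactness assumptions.

Sennott \cite{Se} derived an optimality inequality from such a bound for countable
state spaces, and Cavazos-Cadena \cite{CC} showed that the corresponding equation
may fail. Sch\"al \cite{Sch93} treated Borel state spaces and compact action sets
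under the boundedness Assumption~B. He considered two models, in which the
transition probabilities are continuous in the weak and in the setwise sense.
Noncompact action sets were admitted by Hern\'andez-Lerma \cite{HL} in the setwise
model (Assumption~S*) and by Feinberg et al.\ \cite{FKZ12} in the weak model
(Assumption~W*). For both models Assumption~B was relaxed to Assumption~$\uB$, at
the price of a weakened optimality inequality \cite{FK,FKZ12}.

The closest work is Feinberg, Kasyanov, and Paliichuk \cite{FKP}, where the bound is
imposed along one sequence of discount factors. Under either W* or S*,
\cite[Theorems 3.2, 3.3]{FKP} give the weakened inequality, and
\cite[Corollary 3.4]{FKP} gives the strong one if the sequence satisfies a further
condition. Following \cite{FKL,FL,HLL}, the optimality equation is obtained in
\cite[Theorems 3.8, 3.10]{FKP} when the relative value functions converge and are
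uniformly integrable; under W* they also have to be lower semi-equicontinuous.
A different route was taken by Yu \cite{Yu}, who replaced continuity with
majorization of the transition probabilities by finite measures on sets of nearly
optimal actions. Her results deal with universally measurable policies and allow
infima that are not attained. We do not claim to cover them.

Our basic hypothesis is of the kind used for finite-horizon problems; compare the
measurable selection condition in \cite[Section 3.3]{HLL} and the structure
assumption in \cite[Section 2.3]{BR}. It says that the optimality operator preserves
a class of terminal costs, and that one-step problems with these terminal costs have
measurable solutions. The results are as follows.

First, the weakened and the strong optimality inequalities coincide for every MDP
with costs bounded below (Theorem~\ref{t:mon}). Second, under the boundedness
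assumption of either \cite{FKZ12} or \cite{FKP}, the basic hypothesis and a
truncation or an integrability condition imply the optimality inequality
(Theorem~\ref{t:main}). This covers W*, S*, and their mixtures. It also covers models
in which neither W* nor S* can be achieved by changing the metrics. Third, if
solvability or the truncation condition fails at a state, then this state can be
placed in an MDP that satisfies Assumption~B, meets our requirements at all other
states, and has no deterministic optimal policy (Theorem~\ref{t:nec}). Necessity is
meant in this sense and not for an individual MDP. Fourth, the optimality equation
follows from the basic hypothesis, finiteness assumptions, uniform integrability,
and a weak form of lower semi-equicontinuity (Theorem~\ref{t:acoe}). In particular,
the convergence assumption in \cite[Theorem 3.8]{FKP} is not needed for the
equation to have a solution.

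The substitute for compactness is the principle that attainment of sufficiently many
infima forces continuity along monotone sequences. It originates in James's weak
compactness theorem and Simons' inequality \cite{Si}, and it is well known in the
theory of risk measures \cite{De,JST,Ow}. Example~\ref{e:tower} shows that this
principle can fail for nonintegrable terminal costs. This is the reason for the
truncation condition.

\section{Preliminaries}

The state space $\X$ and the action space $\A$ are nonempty Borel subsets of Polish
spaces, $\B(\X)$ is the Borel $\sigma$-field, and $q(dy|x,a)$ is a Borel transition
kernel. The one-step cost $c$ is Borel and bounded below. Adding a constant to $c$
changes neither optimal policies nor relative value functions, so we assume
throughout that $c:\X\times\A\to[0,+\infty]$. Set $A(x):=\{a:c(x,a)<+\infty\}$.

Let $\Pi$ be the set of all Borel, possibly randomized and history-dependent,
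policies. A \emph{deterministic policy} is a Borel mapping $\phi:\X\to\A$ used at
every step. For $\pi\in\Pi$ and $\alpha\in[0,1)$ put
\[
v_\alpha^\pi(x):=\E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad
w^\pi(x):=\limsup_{N\to\infty}\frac1N\,\E_x^\pi\sum_{t=0}^{N-1}c(x_t,a_t),
\]
and let $v_\alpha:=\inf_\pi v_\alpha^\pi$, $w:=\inf_\pi w^\pi$, and
$w^*:=\inf_xw(x)$. A policy $\pi$ is \emph{average-cost optimal} if $w^\pi=w$ on
$\X$. Further, let
\begin{gather*}
m_\alpha:=\inf_{x\in\X}v_\alpha(x),\qquad
u_\alpha:=v_\alpha-m_\alpha\quad(\text{if }m_\alpha<+\infty),\\
\uw:=\liminf_{\alpha\uparrow1}(1-\alpha)m_\alpha,\qquad
\ow:=\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha .
\end{gather*}
Since $m_\alpha$ is nondecreasing in $\alpha$, all the functions $u_\alpha$ are
defined when $\uw<+\infty$. The classical comparison of Abel and Ces\`aro means gives
\begin{equation}\label{abel}
\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha^\pi(x)\le w^\pi(x),
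\qquad\text{and hence}\qquad \uw\le\ow\le w^*.
\end{equation}

For a universally measurable function $f:\X\to[0,+\infty]$ write
\[
\eta_f(x,a):=c(x,a)+\int_\X f(y)\,q(dy|x,a),\qquad Tf(x):=\inf_{a\in\A}\eta_f(x,a).
\]
Without any continuity assumptions, $v_\alpha$ is universally measurable and
$v_\alpha=T(\alpha v_\alpha)$; see Bertsekas and Shreve
\cite[Corollary 9.4.1, Proposition 9.8]{BS}. Universally measurable policies are
allowed there. This does not affect $v_\alpha$, because for a fixed initial state
such a policy agrees almost surely with a Borel one. Thus, if $m_\alpha<+\infty$, then
\begin{equation}\label{dcoe}
(1-\alpha)m_\alpha+u_\alpha=T(\alpha u_\alpha).
\end{equation}

A function is \emph{inf-compact} if its level sets $\{f\le\lambda\}$,
$\lambda\in\mathbb R$, are compact. A function on a product $\Y\times\A$ of metric
spaces is \emph{$\K$-inf-compact} if it is inf-compact on $\mathcal K\times\A$ for
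each nonempty compact $\mathcal K\subset\Y$. The two standard continuity assumptions
are the following.

\ass{W*} (\cite{FKZ12}) The cost $c$ is $\K$-inf-compact on $\X\times\A$, and the
mapping $(x,a)\mapsto q(\cdot|x,a)$ is weakly continuous.

\ass{S*} (\cite{FK,HL}) For each $x\in\X$, the cost $c(x,\cdot)$ is inf-compact, and
the mapping $a\mapsto q(\cdot|x,a)$ is setwise continuous.
\medskip

We use two known facts, and only to verify our hypotheses for particular models.
\begin{itemize}
\item[(F1)] If $g:\Y\times\A\to[0,+\infty]$ is $\K$-inf-compact, then
$y\mapsto\inf_ag(y,a)$ is lower semi-continuous \cite{FKZ13}.
\item[(F2)] If $g:\X\times\A\to[0,+\infty]$ is Borel and each $g(x,\cdot)$ is
inf-compact, then there is a Borel mapping $\phi:\X\to\A$ with
$g(x,\phi(x))=\inf_ag(x,a)$ for all $x$. In particular, this infimum is a Borel
function \cite{FK}.
\end{itemize}

\ass{B} (\cite{Sch93}) $w^*<+\infty$, and $\sup_{\alpha\in[0,1)}u_\alpha(x)<+\infty$
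for all $x\in\X$.
\medskip

To treat the relaxations of this assumption together, let $D$ be either the interval
$[0,1)$ or the set of terms of a sequence $\alpha_n\uparrow1$ from $[0,1)$.

\ass{$\uB_D$} $\uw<+\infty$, and
$\uu(x):=\liminf_{D\ni\alpha\uparrow1}u_\alpha(x)<+\infty$ for all $x\in\X$.
\medskip

If $\uw<+\infty$ is strengthened to $w^*<+\infty$, the two choices of $D$ give
Assumption~$\uB$ of \cite{FKZ12} and Assumption~$\uB_{\{\alpha_n\}}$ of \cite{FKP}.
The function $\uu$ is the increasing limit of
\begin{equation}\label{Uk}
U_k:=\inf\{u_\alpha:\ \alpha\in D,\ \alpha>1-1/k\},\qquad k=1,2,\ldots.
\end{equation}
These infima can be taken over countable sets even when $D=[0,1)$. Indeed,
$v_\alpha(x)$ and $m_\alpha$ are nondecreasing in $\alpha$. Hence
$\limsup_{r\uparrow\alpha}u_r(x)\le u_\alpha(x)$ at each continuity point $\alpha>0$
of $m_\alpha$, and it suffices to use the rational numbers and the discontinuity
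points. Therefore $U_k$ and $\uu$ are universally measurable, and they are Borel if
all $v_\alpha$ are Borel.

A Borel function $u:\X\to[0,+\infty)$ and a deterministic policy $\phi$ satisfy the
\emph{average-cost optimality inequality} (ACOI) if
\begin{equation}\label{acoi}
c(x,\phi(x))+\int_\X u(y)\,q(dy|x,\phi(x))\le\uw+u(x),\qquad x\in\X .
\end{equation}
The \emph{weakened} inequality (WACOI) has $\ow$ in place of $\uw$. If $\uw<+\infty$,
iterating \eqref{acoi} and using $u\ge0$ gives
\begin{equation}\label{iter}
w^\phi\le\uw,\qquad v_\alpha\le v_\alpha^\phi\le u+\frac{\uw}{1-\alpha},
\end{equation}
so that $\phi$ is average-cost optimal by \eqref{abel}. The pair $(u,\phi)$ satisfies
the \emph{average-cost optimality equation} (ACOE) if
\begin{equation}\label{acoe}
\uw+u(x)=\eta_u(x,\phi(x))=\min_{a\in\A}\eta_u(x,a),\qquad x\in\X .
\end{equation}

\ass{${\rm LEC}_{\{\alpha_n\}}$} (\cite{FKL,FKP})
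\begin{itemize}
\item[(i)] For each $x\in\X$ and $\ee>0$ there is a neighborhood $O$ of $x$ such that
$u_{\alpha_n}(y)>u_{\alpha_n}(x)-\ee$ for all $y\in O$ and all $n$;
\item[(ii)] the sequence $\{u_{\alpha_n}\}$ converges pointwise;
\item[(iii)] for all $x\in\X$ and $a\in\A$,
\begin{equation}\label{aui}
\lim_{K\to\infty}\limsup_{n\to\infty}
\int_\X u_{\alpha_n}(y)\,\I\{u_{\alpha_n}(y)\ge K\}\,q(dy|x,a)=0 .
\end{equation}
\end{itemize}

In \cite{FKP}, equation \eqref{acoe} with $w^*$ in place of $\uw$ is proved under
Assumption~$\uB_{\{\alpha_n\}}$ combined with either W* and (i)--(iii), or S* and
(ii), (iii).

\section{Main Results}

We first remove the distinction between ACOI and WACOI. Then we prove ACOI under
one-step conditions, compare these conditions with W* and S*, and show that they are
necessary state by state. The optimality equation and further examples come last.

\begin{theorem}\label{t:mon}
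For every MDP described in Section~2, the function $\alpha\mapsto(1-\alpha)m_\alpha$
is nondecreasing on $[0,1)$. Consequently,
$\uw=\ow=\sup_{\alpha}(1-\alpha)m_\alpha$.
\end{theorem}

\begin{proof}
We use the resolvent identity. Such mixtures of shifted means are a standard device
in Tauberian arguments for dynamic programming; see Lehrer and Sorin \cite{LS}. Fix
$\alpha<\beta<1$, a state $x$, and a policy $\pi$, and put
$b_t:=\E_x^\pi c(x_t,a_t)$. Given the history up to time $s$, the subsequent
decisions form a policy for the initial state $x_s$. Hence
$\sum_t\alpha^tb_{s+t}\ge m_\alpha$ for all $s\ge0$. Since
$\beta^n=\alpha^n+(\beta-\alpha)\sum_{s=1}^n\beta^{s-1}\alpha^{n-s}$ and $b_n\ge0$,
\[
v_\beta^\pi(x)=\sum_{t\ge0}\alpha^tb_t
+(\beta-\alpha)\sum_{s\ge1}\beta^{s-1}\sum_{t\ge0}\alpha^tb_{s+t}
\ge\frac{1-\alpha}{1-\beta}\,m_\alpha .
\]
Take the infimum over $\pi$ and $x$.
\end{proof}

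Thus the hypothesis $(1-\alpha_n)m_{\alpha_n}\to\uw$ of
\cite[Corollaries 3.4, 3.12]{FKP} always holds. We next describe the classes of
terminal costs.

\begin{definition}
A \emph{$\sigma$-topology} on $\X$ is a family $\G\subset\B(\X)$ that contains
$\emptyset$ and $\X$ and is closed under finite intersections and countable unions.
Given $\G$, let $\LL$ be the class of functions $f:\X\to[0,+\infty]$ such that
$\{f>r\}\in\G$ for all real $r$.
\end{definition}

If $\G$ is the family of open sets, then $\LL$ consists of the nonnegative lower
semi-continuous functions. If $\G=\B(\X)$, it consists of the nonnegative Borel
functions. In general, $\LL$ contains the nonnegative constants and the indicators of
sets from $\G$. It is closed under sums, multiplication by nonnegative constants,
countable suprema, and the operations $f\wedge r:=\min\{f,r\}$ and $(f-r)^+$,
$r\ge0$. A function is called \emph{finite} if all its values are finite. From now on
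a $\sigma$-topology $\G$ is fixed.

\ass{M}
\begin{itemize}
\item[(i)] $Tf\in\LL$ for each bounded $f\in\LL$;
\item[(ii)] for each finite $f\in\LL$ there is a deterministic policy $\phi$ such that
$\eta_f(x,\phi(x))=Tf(x)$ for all $x\in\X$.
\end{itemize}

\ass{Tr} For each finite $f\in\LL$, $\lim_{K\to\infty}T(f\wedge K)(x)=Tf(x)$ for all
$x\in\X$.
\medskip

These assumptions do not involve the metric on $\A$ except through its Borel sets.
For $\G=\B(\X)$, Assumption~M(i) follows from M(ii). An alternative to Assumption~Tr
is the integrability condition
\begin{equation}\label{int}
\int_\X\uu(y)\,q(dy|x,a)<+\infty,\qquad x\in\X,\ a\in A(x).
\end{equation}
Under Assumption~$\uB_D$ it holds, for example, if each measure $q(\cdot|x,a)$ has a
finite support. The following theorem is the main result of this paper.

\begin{theorem}\label{t:main}
Suppose that Assumptions~{\rm M} and $\uB_D$ hold, and that either
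Assumption~{\rm Tr} or condition \eqref{int} holds. Then:
\begin{itemize}
\item[(a)] ACOI \eqref{acoi} is satisfied by a function $u\in\LL$ with $u\le\uu$ and a
deterministic policy $\phi$. This policy is average-cost optimal, and
\begin{equation}\label{vals}
w(x)=w^\phi(x)=\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)=\uw=\ow=w^*,\qquad x\in\X;
\end{equation}
\item[(b)] $v_\alpha\in\LL$ for all $\alpha\in[0,1)$;
\item[(c)] if $\G=\B(\X)$, one can take $u=\uu$ in {\rm(a)}, and if $\G$ is the family
of open sets, one can take
\begin{equation}\label{gamma}
u(x)=\liminf_{D\ni\alpha\uparrow1,\ y\to x}u_\alpha(y),\qquad x\in\X .
\end{equation}
\end{itemize}
\end{theorem}

The proof rests on two lemmas. For uniformly bounded sequences the first one is a
special case of Simons' inequality \cite{Si}. A version of that inequality for
pointwise bounded sequences, in terms of infinite convex combinations, is given by
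Orihuela and Ruiz Gal\'an \cite{OR}. We need a conclusion about the terms of the
sequence themselves, and we prove it by an iteration of Simons' type with adaptively
chosen weights.

\begin{lemma}\label{l:simons}
Let $E$ be a nonempty set, and let functions $F_n:E\to[0,+\infty)$ increase pointwise
to a finite function $F$. Suppose that $\sum_j\lambda_jF_{n_j}$ attains its infimum on
$E$ whenever $n_1<n_2<\ldots$, $\lambda_j>0$, and $\sum_j\lambda_j=1$. Then
$\inf_EF_n\uparrow\inf_EF$.
\end{lemma}

\begin{proof}
Assume, to the contrary, that $\inf_EF>\kappa+\sup_n\inf_EF_n$ for some $\kappa>0$.
Starting from $\theta_0=1$ and $n_0=0$, we choose numbers
$\theta_{k+1}\in(0,\theta_k/2]$ and integers $n_{k+1}>n_k$. Write $P_0:=0$ and
\[
P_k:=\sum_{j=1}^k(\theta_{j-1}-\theta_j)F_{n_j},\quad G_k:=P_k+\theta_kF,\quad
M_k:=\sup_n\inf_E(P_k+\theta_kF_n).
\]
Whatever the choice is, $M_{k+1}\le M_k$, because
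$P_{k+1}+\theta_{k+1}F_n\le P_k+\theta_kF_n$ for $n\ge n_{k+1}$. We shall ensure that,
for all $k\ge0$,
\begin{equation}\label{gap}
\inf_EG_k>M_k+\kappa\theta_k,\qquad \inf_EG_{k+1}\le M_k+\kappa\theta_k .
\end{equation}

The first inequality holds for $k=0$. Suppose that it holds for some $k$, and set
\[
\psi_n(s):=\inf_E\,[P_k+(\theta_k-s)F_n+sF],\qquad s\in[0,\theta_k].
\]
The function $\psi_n$ is finite, and it is an infimum of nondecreasing affine
functions. So it is nondecreasing, concave, and upper semi-continuous, and therefore
continuous on $[0,\theta_k)$. Moreover, $\psi_n(0)\uparrow M_k$ and
$\psi_n(\theta_k)=\inf_EG_k$. By concavity,
$\psi_n(\theta_k/2)>M_k+\kappa\theta_k/2$ for some $n>n_k$; let $n_{k+1}$ be this $n$.
Since $\psi_n(0)\le M_k$, the intermediate value theorem provides
$\theta_{k+1}\in(0,\theta_k/2]$ with
\[
M_k+\kappa\theta_k/2<\psi_n(\theta_{k+1})\le M_k+\kappa\theta_k .
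\]
The middle term equals $\inf_EG_{k+1}$, and the left one is at least
$M_{k+1}+\kappa\theta_{k+1}$. This proves the second inequality in \eqref{gap} for $k$
and the first one for $k+1$.

By hypothesis, $P:=\lim_kP_k$ attains its infimum at some $e\in E$. For every $k$ we
have $P_k+\theta_kF_{n_{k+1}}\le P\le G_k$. Hence
$P(e)\le\inf_EG_{j+1}\le M_k+\kappa\theta_j$ for all $j\ge k$, which gives
$P(e)\le M_k$. Now the first inequality in \eqref{gap} implies
\[
\kappa\theta_k<G_k(e)-P(e)\le\theta_k\bigl(F(e)-F_{n_{k+1}}(e)\bigr),\qquad k\ge0 .
\]
This contradicts $F_n(e)\to F(e)<+\infty$.
\end{proof}

\begin{lemma}\label{l:cont}
Let Assumption~{\rm M} hold, and let functions $f_n\in\LL$ increase to a finite
function $f$. Suppose that either $\eta_f(x,a)<+\infty$ for all $x\in\X$ and
$a\in A(x)$, or Assumption~{\rm Tr} holds. Then $Tf_n\uparrow Tf$ and $Tf\in\LL$.
\end{lemma}

\begin{proof}
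Consider the first case and fix $x$. If $A(x)=\emptyset$, then
$Tf_n(x)=Tf(x)=+\infty$. Otherwise put $E:=A(x)$ and $F_n:=\eta_{f_n}(x,\cdot)$. These
functions increase to the finite function $\eta_f(x,\cdot)$ on $E$. A combination
$\sum_j\lambda_jF_{n_j}$ equals $\eta_g(x,\cdot)$, where
$g=\sum_j\lambda_jf_{n_j}\in\LL$ and $g\le f$. By M(ii) it has a minimizer, which
belongs to $A(x)$ because the minimum is finite. Lemma~\ref{l:simons} yields
$Tf_n(x)\uparrow Tf(x)$.

In the second case, apply the first one to $f_n\wedge K\uparrow f\wedge K$. This gives
$\lim_nTf_n\ge T(f\wedge K)$ for every $K$, and so $Tf_n\uparrow Tf$ by Assumption~Tr.
In both cases the choice $f_n=f\wedge n$ and M(i) show that $Tf\in\LL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Under the hypotheses of the theorem, Lemma~\ref{l:cont} applies whenever
$f\le\uu+C$ for a constant $C$. Call $g\in\LL$ a \emph{minorant} if $g\le u_\alpha$
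on $\X$ for all $\alpha\in D$ sufficiently close to $1$. Let $\U$ be the set of suprema
of sequences of minorants. Then $0\in\U\subset\LL$, the set $\U$ is closed under
countable suprema, and $f\le\uu$ for all $f\in\U$. Put $Sf:=(Tf-\uw)^+$. We claim that
\begin{equation}\label{inv}
Sf\in\U\qquad\text{for all } f\in\U .
\end{equation}

The maximum of two minorants is a minorant. So each $f\in\U$ is the increasing limit
of minorants $g_k$, and also of the functions $f_k:=(1-1/k)g_k$. For a fixed $k$ we
have $f_k\le\alpha u_\alpha$ for all $\alpha\in D$ close to $1$. For such $\alpha$,
\eqref{dcoe} and Theorem~\ref{t:mon} give
\[
Tf_k\le T(\alpha u_\alpha)=(1-\alpha)m_\alpha+u_\alpha\le\uw+u_\alpha .
\]
Since $u_\alpha\ge0$ and $Tf_k\in\LL$, the function $Sf_k$ is a minorant. By
Lemma~\ref{l:cont}, $Sf_k\uparrow Sf$, and \eqref{inv} is proved.

(a) By \eqref{inv} and the monotonicity of $S$, the iterates $S^j0$ belong to $\U$
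and increase to some $u\in\U$. Lemma~\ref{l:cont} gives $Su=u$, and so
$Tu\le\uw+u$. The function $u$ is finite, and the policy provided for it by M(ii)
satisfies \eqref{acoi}. Equalities \eqref{vals} follow from \eqref{abel},
\eqref{iter}, and $v_\alpha\ge m_\alpha$.

(b) Let $V_0:=0$ and $V_{j+1}:=T(\alpha V_j)$. These functions increase, and
$V_j\le v_\alpha$ because $v_\alpha=T(\alpha v_\alpha)$. By \eqref{iter},
$v_\alpha\le\uu+\uw/(1-\alpha)$. Lemma~\ref{l:cont} therefore shows that all $V_j$ and
their limit $V$ belong to $\LL$, and that $V=T(\alpha V)$. Let $\psi$ be the policy
provided by M(ii) for $\alpha V$. Iterating $V(x)=\eta_{\alpha V}(x,\psi(x))$ gives
$v_\alpha^\psi\le V\le v_\alpha$. Thus $v_\alpha=V\in\LL$.

(c) If $\U$ has a greatest element $u$, then $Su\le u$ by \eqref{inv}, and the
argument in (a) applies to this $u$. Observe that $g\in\LL$ is a minorant if and only
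if $g\le U_k$ for some $k$, where $U_k$ is defined in \eqref{Uk}. If $\G=\B(\X)$, then
the functions $U_k$ are Borel by (b), and the greatest element is $\sup_kU_k=\uu$. If
$\G$ is the family of open sets, then the greatest function in $\LL$ below $U_k$ is
$x\mapsto\sup_{O\ni x}\inf_{y\in O}U_k(y)$, where $O$ runs over open sets. The
supremum of these functions over $k$ is \eqref{gamma}, and it is the greatest element
of $\U$.
\end{proof}

To compare Theorem~\ref{t:main} with the known results, consider states with two
components. The next assumption is of the setwise type in the first component and of
the weak type in the second one. The mode of convergence in it is the weak-strong
convergence used by Sch\"al \cite{Sch75}.

\ass{WS*} $\X=\Z\times\Y$, where $\Z$ and $\Y$ are Borel subsets of Polish spaces,
and for each $z\in\Z$:
\begin{itemize}
\item[(i)] the function $(y,a)\mapsto c(z,y,a)$ is $\K$-inf-compact on $\Y\times\A$;
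\item[(ii)] the function $(y,a)\mapsto\int_{B\times\Y}h(y')\,q(dz'dy'|z,y,a)$ is
continuous for each $B\in\B(\Z)$ and each bounded continuous function $h$ on $\Y$.
\end{itemize}

This is Assumption~W* if $\Z$ is a singleton, and Assumption~S* if $\Y$ is a singleton.

\begin{theorem}\label{t:ws}
Assumption~{\rm WS*} implies Assumptions~{\rm M} and {\rm Tr} for the
$\sigma$-topology $\G$ of all Borel sets $G\subset\Z\times\Y$ whose sections
$\{y:(z,y)\in G\}$, $z\in\Z$, are open.
\end{theorem}

\begin{proof}
Here $\LL$ consists of the nonnegative Borel functions that are lower semi-continuous
in $y$. Fix $z$, let $(y_n,a_n)\to(y_0,a_0)$, and put $\nu_n:=q(\cdot|z,y_n,a_n)$,
$n\ge0$. We show that
\begin{equation}\label{port}
\liminf_{n\to\infty}\nu_n(G)\ge\nu_0(G),\qquad G\in\G .
\end{equation}
By WS*(ii), this holds for rectangles $B\times O$ with $B$ Borel and $O$ open. A finite
union of such rectangles can be written as a disjoint finite union of such rectangles.
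So \eqref{port} holds for finite unions, and then for countable ones. For a general
$G\in\G$, take a countable base $\{O_j\}$ of $\Y$. Then $G=\bigcup_jC_j\times O_j$,
where $C_j:=\{z':\{z'\}\times O_j\subset G\}$. The complement of $C_j$ is a projection
of a Borel set, so $C_j$ is universally measurable. Choose Borel sets $B_j\subset C_j$
such that $C_j\setminus B_j$ is null for the $\Z$-marginal of
$\sum_{n\ge0}2^{-n}\nu_n$. Replacing $G$ with $\bigcup_jB_j\times O_j$ changes none of
the numbers $\nu_n(G)$, and \eqref{port} follows.

Let $f\in\LL$. By \eqref{port}, Fatou's lemma, and the formula
$\int f\,d\nu_n=\int_0^\infty\nu_n\{f>r\}\,dr$, the integral of $f$ with respect to
$q(\cdot|z,y,a)$ is lower semi-continuous in $(y,a)$. Hence $\eta_f(z,\cdot,\cdot)$ is
$\K$-inf-compact, and Assumption~M follows from (F1) and (F2). Finally, suppose that
$\lambda:=\lim_KT(f\wedge K)(x)<+\infty$. The sets
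$\{a:\eta_{f\wedge K}(x,a)\le\lambda\}$ are nonempty, compact, and decreasing in $K$.
Any common point $a$ of these sets satisfies $\eta_f(x,a)\le\lambda$. This proves
Assumption~Tr.
\end{proof}

\begin{corollary}\label{c:ws}
Assumptions~{\rm WS*} and $\uB_D$ imply ACOI \eqref{acoi}, equalities \eqref{vals},
and the existence of a deterministic average-cost optimal policy. Under
Assumption~{\rm W*} the function $u$ can be defined by \eqref{gamma}, and under
Assumption~{\rm S*} one can take $u=\uu$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{t:main} and \ref{t:ws}.
\end{proof}

The last two cases are \cite[Theorems 3.2, 3.3]{FKP} when $D$ is a sequence, with
WACOI replaced by ACOI. When $D=[0,1)$, they strengthen the inequalities in
\cite[Theorem 3]{FKZ12} and \cite[Theorem 3.3]{FK} in the same way.

We turn to necessity. Like Assumption~S*, attainment of the minimum and truncation
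are requirements on the data $c(x,\cdot)$ and $q(\cdot|x,\cdot)$ at a single state $x$.
To test whether such a requirement can be relaxed, we keep these data and vary the
rest of the model.

\begin{definition}
An MDP $(\X',\A,c',q')$ with a $\sigma$-topology $\G'$ is a \emph{continuation} of a
state $z\in\X$ if:
\begin{itemize}
\item[(i)] $\X$ is a Borel subset of $\X'$, and $\{G\cap\X:G\in\G'\}=\G$;
\item[(ii)] there is a state $*\in\X'\setminus\X$ with $c'(*,a)=c(z,a)$ and
$q'(\cdot|*,a)=q(\cdot|z,a)$ for all $a\in\A$;
\item[(iii)] the new MDP satisfies M(i), and it satisfies M(ii) and Tr with the
equalities required only at the states other than $*$.
\end{itemize}
\end{definition}

\begin{theorem}\label{t:nec}
For every MDP, $\sigma$-topology $\G$, and state $z\in\X$, the following statements
are equivalent:
\begin{itemize}
\item[(a)] for each finite $f\in\LL$, the infimum defining $Tf(z)$ is attained, and
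$T(f\wedge K)(z)\to Tf(z)$ as $K\to\infty$;
\item[(b)] ACOI has a solution in every continuation of $z$ satisfying
Assumption~$\uB$;
\item[(c)] every continuation of $z$ satisfying Assumption~{\rm B} has a deterministic
average-cost optimal policy.
\end{itemize}
\end{theorem}

\begin{proof}
Primes refer to a continuation. If $f'\in\LL'$, then its restriction $f$ to $\X$
belongs to $\LL$, and $\eta'_{f'}(*,\cdot)=\eta_f(z,\cdot)$. So under (a) every
continuation satisfies Assumptions~M and Tr, and (b) follows from
Theorem~\ref{t:main}. Since Assumption~B implies Assumption~$\uB$, (b) implies (c).

Suppose that (a) fails for a finite $f\in\LL$. Then $\mu:=\lim_KT(f\wedge K)(z)$
satisfies
\begin{equation}\label{bad}
\mu<\eta_f(z,a),\qquad a\in\A .
\end{equation}
In particular, $\mu<+\infty$. The set $\A$ is infinite, because (a) holds for finite
action sets. Fix distinct actions $a^1,a^2$, and put $d_t:=(f-t)^+\wedge1\in\LL$,
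$t=0,1,\ldots,$ so that $\sum_{t<K}d_t=f\wedge K$ for integer $K$. Let
\[
\X':=\{*\}\cup(\X\times\{0,1,\ldots\})\cup\{\partial_1,\partial_2,\ldots\},
\]
where $\X$ is identified with $\X\times\{0\}$. Costs and transitions are defined as
follows.
\begin{itemize}
\item At $*$, an action $a$ costs $c(z,a)$ and leads to $(y,0)$, where $y$ has the
distribution $q(\cdot|z,a)$.
\item At $(y,t)$, every action costs $2^td_t(y)$ and leads to $(y,t+1)$ or to $*$,
with probability $1/2$ each.
\item At $\partial_k$, the action $a^1$ costs $\mu/3+1/k$ and leaves the state
unchanged. The action $a^2$ costs $\mu+1$ and leads to $\partial_{k+1}$. All other
actions cost $\mu+1$ and lead to $*$.
\end{itemize}
Let $\G'$ consist of the sets $G\subset\X'$ such that $\{y:(y,t)\in G\}\in\G$ for all
$t$. The formula
\[
T'f'(y,t)=2^td_t(y)+\tfrac12f'(y,t+1)+\tfrac12f'(*)
\]
proves M(i). Outside $*$, the choice of an action matters only at the countably many
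states $\partial_k$, each of which offers three alternatives. Thus this MDP is a
continuation of $z$.

We verify Assumption~B. The time $\tau$ needed to reach $*$ from $(y,t)$ satisfies
$b:=\E\alpha^\tau=\alpha/(2-\alpha)$. The expected discounted cost incurred before
this time is $2^t\sum_{s\ge0}\alpha^sd_{t+s}(y)\le2^tf(y)$. Hence
\begin{equation}\label{v1}
b\,v'_\alpha(*)\le v'_\alpha(y,t)\le2^tf(y)+v'_\alpha(*).
\end{equation}
Put $f_\alpha:=\sum_{s\ge0}\alpha^{s+1}d_s$. If a deterministic policy $\phi$ uses $a$
at $*$, then summation over the successive visits to $*$ gives
\begin{equation}\label{cycle}
(1-\alpha)v'^{\,\phi}_\alpha(*)=\frac{1-\alpha}{1-\alpha b}\,\eta_{f_\alpha}(z,a)
=\frac{2-\alpha}{2+\alpha}\,\eta_{f_\alpha}(z,a).
\end{equation}
Since $f_\alpha\le f\wedge K+\alpha^K/(1-\alpha)$ for all $K=1,2,\ldots,$ we have
$Tf_\alpha(z)\le\mu$. Therefore $(1-\alpha)v'_\alpha(*)\le\mu(2-\alpha)/(2+\alpha)$,
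which implies
\begin{equation}\label{v2}
(1-b)\,v'_\alpha(*)\le\mu,\qquad v'_\alpha(*)\le\frac{\mu}{3(1-\alpha)}+\mu .
\end{equation}
All costs at the states $\partial_k$ are at least $\mu/3$, and the set of these states
can be left only through $*$. Thus
\begin{equation}\label{v3}
\min\Bigl\{\frac{\mu}{3(1-\alpha)},\,v'_\alpha(*)\Bigr\}\le v'_\alpha(\partial_k)
\le\mu+1+v'_\alpha(*).
\end{equation}
By \eqref{v1}, \eqref{v2}, and \eqref{v3}, $m'_\alpha\ge v'_\alpha(*)-\mu$, and so for
all $\alpha\in[0,1)$
\[
u'_\alpha(*)\le\mu,\qquad u'_\alpha(y,t)\le2^tf(y)+\mu,\qquad
u'_\alpha(\partial_k)\le2\mu+1 .
\]
Moving from $\partial_1$ to $\partial_k$ and staying there has the average cost
$\mu/3+1/k$. Hence $w'(\partial_1)\le\mu/3$, and Assumption~B holds.

Now let $\phi$ be a deterministic policy, and let the initial state be $\partial_1$.
If the process stays at some $\partial_k$, or visits all of these states, then its
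average cost is $\mu/3+1/k$ or $\mu+1$, respectively. Otherwise it reaches $*$ at a
fixed finite time, and its average cost is $w'^{\,\phi}(*)$. Since
$f_\alpha\uparrow f$ as $\alpha\uparrow1$, relations \eqref{abel}, \eqref{cycle}, and
\eqref{bad} give $w'^{\,\phi}(*)\ge\eta_f(z,\phi(*))/3>\mu/3$. In every case
$w'^{\,\phi}(\partial_1)>w'(\partial_1)$, so (c) fails.
\end{proof}

In view of Lemma~\ref{l:cont}, one may ask whether Assumption~M alone suffices in
Theorem~\ref{t:main}. The next example shows that it does not, even for a countable
state space and under Assumption~B.

\begin{example}\label{e:tower}
Let $\X=\{1,2,\ldots\}$, $\G=\B(\X)$, $e_0(y):=y$, and $e_{k+1}(y):=\exp e_k(y)$. Let
$\A$ be the set of probability vectors $a$ on $\X$ such that $\inf_ya(y)e_k(y)>0$ for
some $k$. This is an $F_\sigma$ subset of $\ell^1$. Put
\[
q(\cdot|x,a):=a,\qquad c(x,a):=\sum_ya(y)\log\bigl(2^ya(y)\bigr)\in[0,+\infty].
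\]
For a finite $f\ge0$ let $Z_f:=\sum_y2^{-y}e^{-f(y)}\le1$. By the Gibbs variational
formula, the expression for $\eta_f(x,a)$ is minimized over all probability vectors by
$a^f(y):=2^{-y}e^{-f(y)}/Z_f$, and the minimum is $-\log Z_f$.

If $Tf=+\infty$, then every action is a minimizer. Otherwise
$\sum_yf(y)a(y)<+\infty$ for some $a\in\A$, and so $f\le Ce_k$ for some $C$ and $k$.
In this case
\[
a^f(y)e_{k+2}(y)\ge\exp\bigl(e_{k+1}(y)-(C+1)e_k(y)\bigr)\to+\infty,\qquad y\to\infty,
\]
and $a^f\in\A$. Thus Assumption~M holds.

For $f(y):=e_y(y)$ and any $a\in\A$, the terms $f(y)a(y)$ do not tend to zero, so
$Tf=+\infty$. On the other hand, $T(f\wedge K)=-\log Z_{f\wedge K}\le f(1)+\log2$.
Hence statement (a) of Theorem~\ref{t:nec} fails. The continuation constructed in the
proof of that theorem has a countable state space, satisfies Assumptions~M and B, and
has no deterministic average-cost optimal policy.\qed
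\end{example}

For the optimality equation we use the following assumption. It contains no
convergence requirement.

\ass{${\rm E}_{\{\alpha_n\}}$}
\begin{itemize}
\item[(i)] There are a countable family $\G_0\subset\G$ and a set $N\in\B(\X)$, with
$q(N|x,a)=0$ for all $x\in\X$ and $a\in A(x)$, such that the following holds. For each
$x\notin N$ and $\ee>0$, some $G\in\G_0$ contains $x$ and satisfies
$\inf_{y\in G}u_{\alpha_n}(y)\ge u_{\alpha_n}(x)-\ee$ for all sufficiently large $n$.
\item[(ii)] Condition \eqref{aui} holds for all $x\in\X$ and $a\in A(x)$.
\end{itemize}

\begin{theorem}\label{t:acoe}
Let $\uw<+\infty$ and $A(x)\ne\emptyset$ for all $x\in\X$. Suppose that
Assumption~{\rm M} holds, and that Assumption~${\rm E}_{\{\alpha_n\}}$ holds for a
sequence $\alpha_n\uparrow1$. Then a subsequence of $\{u_{\alpha_n}\}$ converges at
every state to a finite function $u\in\LL$, and there is a deterministic policy $\phi$
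such that $(u,\phi)$ satisfies ACOE \eqref{acoe}. This policy is average-cost optimal,
and \eqref{vals} holds.
\end{theorem}

The conditions in the first sentence of the theorem follow from Assumption~$\uB_D$.
Assumption~Tr is not required.

\begin{proof}
By \eqref{dcoe},
\begin{equation}\label{sub}
(1-\alpha_n)m_{\alpha_n}+u_{\alpha_n}(x)\le c(x,a)+\int_\X u_{\alpha_n}(y)\,q(dy|x,a).
\end{equation}
For $a\in A(x)$ these integrals have a finite upper limit by \eqref{aui}. Therefore
$\limsup_nu_{\alpha_n}(x)<+\infty$ for all $x$. We may assume that $\X\in\G_0$ and
$\emptyset\notin\G_0$. By a diagonal argument, pass to a subsequence, denoted in the
same way, along which $\inf_{y\in G}u_{\alpha_n}(y)$ has a finite limit $\ell(G)$ for
each $G\in\G_0$. Let $D$ be the set of terms of this subsequence. Then
Assumption~$\uB_D$ holds, and \eqref{int} holds by Fatou's lemma. So we can use the
set $\U$, the operator $S$, and property \eqref{inv} from the proof of
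Theorem~\ref{t:main}.

The function $f:=\sup_{G\in\G_0}\ell(G)\I_G$ is the supremum of the minorants
$(\ell(G)-1/k)^+\I_G$, where $G\in\G_0$ and $k=1,2,\ldots.$ Thus $f\in\U$ and
$f\le\liminf_nu_{\alpha_n}$. For $x\notin N$, Assumption~${\rm E}_{\{\alpha_n\}}$(i)
gives $\limsup_nu_{\alpha_n}(x)\le f(x)$. Hence $u_{\alpha_n}\to f$ outside $N$. By
\eqref{aui} and the bounded convergence theorem applied to $u_{\alpha_n}\wedge K$,
\[
\limsup_{n\to\infty}\int_\X u_{\alpha_n}(y)\,q(dy|x,a)\le\int_\X f(y)\,q(dy|x,a),
\qquad a\in A(x).
\]
Together with \eqref{sub} and Theorem~\ref{t:mon}, this yields
$\uw+\limsup_nu_{\alpha_n}\le Tf$ on $\X$. Consequently,
\[
u:=Sf=Tf-\uw\ge\limsup_{n\to\infty}u_{\alpha_n}.
\]
By \eqref{inv}, $u\in\U$, and so $u\le\liminf_nu_{\alpha_n}$. Therefore
$u_{\alpha_n}\to u$ everywhere. Since $u=f$ outside $N$, we obtain $Tu=Tf=\uw+u$.
Assumption~M(ii) provides $\phi$ satisfying \eqref{acoe}, and the remaining claims
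follow from \eqref{abel} and \eqref{iter}.
\end{proof}

\begin{corollary}\label{c:acoe}
Let Assumptions~{\rm M}, $\uB_{\{\alpha_n\}}$, and
${\rm LEC}_{\{\alpha_n\}}${\rm(iii)} hold. Then the conclusions of
Theorem~\ref{t:acoe} hold in each of the following cases:
\begin{itemize}
\item[(a)] $\G$ contains all open sets, and ${\rm LEC}_{\{\alpha_n\}}${\rm(i)} holds;
\item[(b)] $\G=\B(\X)$, and ${\rm LEC}_{\{\alpha_n\}}${\rm(ii)} holds.
\end{itemize}
\end{corollary}

\begin{proof}
We check ${\rm E}_{\{\alpha_n\}}$(i) with $N=\emptyset$. In case (a), let $\G_0$ be a
countable base of $\X$. In case (b), condition \eqref{int} holds by Fatou's lemma, so
the functions $u_{\alpha_n}$ are Borel by Theorem~\ref{t:main}(b). They converge to the
finite function $\uu$. Let $\G_0$ consist of the sets
$G_{j,r}:=\{\inf_{n\ge j}u_{\alpha_n}>r\}$ with $j=1,2,\ldots$ and rational $r$. Given
$x$ and $\ee>0$, take a rational $r\in(\uu(x)-\ee,\uu(x))$. Then $x\in G_{j,r}$ for some
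$j$, and $\inf_{G_{j,r}}u_{\alpha_n}\ge r\ge u_{\alpha_n}(x)-\ee$ for all large $n$.
\end{proof}

By Theorem~\ref{t:ws}, case (a) contains \cite[Theorem 3.8]{FKP}. It also shows that
${\rm LEC}_{\{\alpha_n\}}$(ii) can be omitted there if $u$ is defined along a suitable
subsequence. Case (b) contains \cite[Theorem 3.10]{FKP}, and it replaces
Assumption~S* with the existence of Borel solutions to one-step problems.

We finish with two classes of models satisfying Assumptions~M and Tr. The first one
shows that these assumptions are more general than W* and S*, even if the metrics may
be changed.

\begin{example}
Let $\X=[0,1]$, $\G=\B(\X)$, and let $\lambda$ be the Lebesgue measure on $[0,1]$. An
action is a Borel set $a\subset[0,1]$ with $\lambda(a)=1/2$, considered up to null
sets. With the metric $\lambda(a\triangle a')$, the action space is Polish. A
disturbance $\xi$ is drawn uniformly from the chosen set, the cost $k(x,\xi)$ is paid,
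and the next state is $\Phi(x,\xi)$. Here $k:[0,1]^2\to[0,+\infty)$ and
$\Phi:[0,1]^2\to\X$ are arbitrary Borel functions. For a finite $f\in\LL$,
\[
\eta_f(x,a)=2\int_ah_x(\xi)\,d\xi,\qquad h_x(\xi):=k(x,\xi)+f(\Phi(x,\xi)).
\]
Let $r(x)$ be the least $r$ with $\lambda\{h_x\le r\}\ge1/2$, and set
\[
\phi(x):=\{h_x<r(x)\}\cup\bigl(\{h_x=r(x)\}\cap[0,s(x)]\bigr),
\]
where $s(x)\ge0$ is the least number for which this set has measure $1/2$. By Fubini's
theorem, the functions $r$, $s$, and $x\mapsto\lambda(\phi(x)\triangle a)$, $a\in\A$,
are Borel. So $\phi$ is a deterministic policy. It minimizes $\eta_f(x,\cdot)$, because
$h_x\le r(x)$ on $\phi(x)$ and $h_x\ge r(x)$ elsewhere. For the same reason, if
$K\ge r(x)$, then
\[
T(f\wedge K)(x)\ge\inf_{a\in\A}2\int_a(h_x\wedge K)\,d\xi=Tf(x).
\]
Thus Assumptions~M and Tr hold.

Now let $\Phi(x,\xi)=\xi$, and let $k$ be bounded. Then $u_\alpha\le\sup k$, and
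Assumption~B holds. Suppose that W* or S* holds for some metrics on $\X$ and $\A$
generating the same Borel sets. Since $c$ is bounded, $\A$ is compact, and so the set
$\{q(\cdot|x,a):a\in\A\}$ is weakly compact. If $a_n$ is the set of numbers whose $n$th
binary digit is $0$, then $q(\cdot|x,a_n)\to\lambda$ setwise, and hence weakly. It
follows that $q(\cdot|x,a)=\lambda$ for some action $a$, which is impossible.\qed
\end{example}

\begin{example}
Let $\X$ and $\A$ be separable Hilbert spaces, and let $x_{t+1}=Px_t+Qa_t+\xi_t$, where
$P$ and $Q$ are bounded linear operators and the $\xi_t$ are independent and
identically distributed. Let $c\ge0$ be convex and lower semi-continuous, with
$\inf_xc(x,a)\to+\infty$ as $\|a\|\to\infty$. If $\A$ is infinite-dimensional, then W*
and S* fail for the norm metrics already for $c(x,a)=\|x\|^2+\|a\|^2$.

Let $\G$ consist of the complements of weakly sequentially closed sets. Then $\LL$ is
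the class of nonnegative weakly sequentially lower semi-continuous functions. For
$f\in\LL$, the function $\eta_f$ is weakly sequentially lower semi-continuous by the
convexity of $c$ and Fatou's lemma. Actions with bounded costs form a bounded, and
hence relatively weakly sequentially compact, set. Therefore $Tf\in\LL$. Given an
orthonormal basis $\{e_j\}$ of $\A$, consider the metric
$\sum_j2^{-j}|\langle a-a',e_j\rangle|$. In this metric $\A$ is $\sigma$-compact and has
the same Borel sets, and each $\eta_f(x,\cdot)$ is inf-compact. So M(ii) follows from
(F2), and Assumption~Tr follows as at the end of the proof of Theorem~\ref{t:ws}. By
Theorem~\ref{t:main}, Assumption~$\uB_D$ implies ACOI and the existence of a
deterministic average-cost optimal policy for this model.\qed
\end{example}

\end{document}
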